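# Secure Groupcast with Arbitrary Keys: When Time Sharing Is Worst-Case Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In secure groupcast, a transmitter knows the correlated keys of $N$ qualified receivers and $E$ non-colluding eavesdroppers. It broadcasts a message that every qualified receiver must decode and no eavesdropper may learn. The capacity is at most $\Delta$, the least conditional entropy of a qualified key given an eavesdropper's key. Sun showed that $\Delta$ is achievable for every discrete memoryless key distribution when $N=1$ or $E=1$.

We ask what fraction of $\Delta$ can be guaranteed for every such distribution when $N,E\ge2$. Time sharing guarantees $1/\min(N,E)$. We prove that no larger fraction can be guaranteed, even with nonlinear codes and unlimited broadcast bandwidth, in three cases: 1) $\min(N,E)=2$, 2) $E\ge2N$, and 3) the limit $N\to\infty$ with $E$ fixed. For all remaining $N,E$, the best guarantee is determined within a factor of two.

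## 1 Introduction

Shannon's one-time pad converts each secret key bit into one securely delivered message bit [1]. The secure groupcast problem of Sun [2] asks how much of this survives when there are many receivers. Each receiver shares a key with the transmitter, and the keys may be correlated. A single public broadcast must convey a message to $N$ qualified receivers and hide it from each of $E$ eavesdroppers.

A qualified receiver can use only the part of its key that an eavesdropper does not know. The capacity $C$ is therefore at most $\Delta$, the conditional entropy for the worst such pair. This bound is tight for all key distributions if $N=1$ or $E=1$. It is also tight for $N=E=2$ if the keys are combinatorial, that is, made of independent pieces shared by subsets of receivers [2]. It is not always tight: there is an instance with $C=5\Delta/6$ in [2], and one with $C=2\Delta/3$ in [3].

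These examples leave open how much the bound says about a general instance. The two solved cases give $C\ge\Delta/\min(N,E)$, because the transmitter can deal with one qualified receiver at a time, or with one eavesdropper at a time. This suggests two questions.

- For given $N$ and $E$, how small can $C/\Delta$ be?
- Does joint coding for several receivers give a better general guarantee than time sharing?

### Arbitrary Key Setting

We allow every joint distribution of the keys on finite alphabets. The difficulty lies in the converse, because the transmitter knows the eavesdroppers' keys and may broadcast as much as it likes. For example, the optimal scheme for $E=1$ in [2] begins by publishing the eavesdropper's entire key. A broadcast can also create arbitrary dependence among key blocks. A hard instance must make every such adaptation to one eavesdropper costly against the others.

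### Main Results and Techniques

Let $\rho(N,E)$ be the infimum of $C/\Delta$ over all key distributions.

- **$\min(N,E)=2$.** Here $\rho(N,E)=1/2$. In the hard instance, one eavesdropper holds a line and the other holds a point on it. See Theorem 2.
- **$E\ge2N$.** Here $\rho(N,E)=1/N$. The converse splits the key blocks of an arbitrary scheme into two sets. A spectral bound controls one set, a sampling bound controls the other, and a chain of entropy inequalities joins them. The same construction gives $\rho(N,E)\le2/\min(N,E)$ for all $N,E$. See Theorem 3.
- **$N\to\infty$ with $E$ fixed.** Here $\rho(N,E)\to1/E$. For an explicit family of linear keys, time sharing is within one bit of capacity. The converse uses the polynomial method developed for the finite field Kakeya problem. See Theorem 4.

Earlier work, and the ideas taken from it, are discussed in Section 4.

*Notation: We write $[i:j]=\{i,\dots,j\}$ and $a_{i:j}=(a_i,\dots,a_j)$. The vector $a$ with entry $k$ deleted is $a_{-k}$. If a variable $g$ is drawn once per key block and $J$ is a set of blocks, then $g(J)$ lists its values on $J$. Expectation is denoted by $\mathbb E$.*

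## 2 Problem Statement

We use the model of [2]. The keys $z_1,\dots,z_{N+E}$ are jointly distributed on finite alphabets and are drawn independently in each of $L$ blocks. Receiver $k$ knows $Z_k=z_k([1:L])$. Receivers $1,\dots,N$ are qualified, and the others are eavesdroppers.

The message $W$ is uniform and independent of the keys. The transmitter broadcasts a finite-valued signal $X$, which is a possibly randomized function of $W$ and all the keys. The length of $X$ is unrestricted. A rate $R$ is achievable if there are schemes with $H(W)\ge RL$ and $L\to\infty$ such that

$$\text{[Correctness]}\quad H(W\mid X,Z_q)=o(L),\qquad q\in[1:N],\tag{1}$$

$$\text{[Security]}\quad I(W;X,Z_e)=o(L),\qquad e\in[N+1:N+E].\tag{2}$$

The capacity $C$ is the supremum of achievable rates.

### 2.1 The Guaranteed Fraction

Define

$$\Delta=\min_{q\le N<e}H(z_q\mid z_e),\qquad \rho(N,E)=\inf\frac{C}{\Delta},\tag{3}$$

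where the infimum is over all key distributions with $\Delta>0$. We use the following result from [2, Theorems 1 and 9]: *$C\le\Delta$ always holds, with equality if $N=1$ or $E=1$.*

Duplicating a receiver changes neither $C$ nor $\Delta$. Hence $\rho$ is non-increasing in each argument.

## 3 Main Results

### 3.1 Achievability by Time Sharing

The baseline follows directly from [2]. Its short proof is in Section 5.1.

**Theorem 1** [Time Sharing]. *For every key distribution, $C\ge\Delta/\min(N,E)$.*

### 3.2 Two Qualified Receivers or Two Eavesdroppers

The guarantee drops from $1$ to $1/2$ as soon as there are two receivers of each kind.

**Theorem 2** [$\min(N,E)=2$]. *If $\min(N,E)=2$, then $\rho(N,E)=1/2$.*

The proof is in Sections 5.2–5.4. The following example describes the instance and gives an informal explanation.

**Example 1.** Let $u\in\mathbb F_p^n$ and $a,b\in\mathbb F_p$ be independent and uniform, and set

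$$v=u+a\,(b,b^2,\dots,b^n),\qquad z_3=(u,b),\qquad z_4=(v,a).$$

Thus $z_3$ describes a line in $\mathbb F_p^{n+1}$ and $z_4$ describes a point on it. The qualified keys $z_1,z_2\in\mathbb F_p$ are two fixed, randomly chosen functions of $(u,a,b)$. For large $n$ and much larger $p$, $\Delta$ is about one symbol.

After the broadcast, a key block can be of two kinds.

1. The broadcast reveals a great deal about the point. The surviving point–line pairs then form a small subgraph of an expander, and the uncertainties of the two eavesdroppers add up to at most about one symbol. The message must be hidden from both, which suggests $2R\le1$.
2. The broadcast reveals little about the point. Each eavesdropper then holds a random-looking list of $p$ candidates for $(z_1,z_2)$. Making the qualified receivers agree on $R$ symbols requires publishing about $R$ symbols about this pair. That leaves uncertainty $1-R$, which suggests $R\le1-R$.

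The proof shows that coding across blocks does not improve on these estimates.

### 3.3 Secure Groupcast against $E\ge2N$ Eavesdroppers

Our main result determines the guarantee for every number of qualified receivers, provided that there are at least twice as many eavesdroppers.

**Theorem 3** [$E\ge2N$]. *If $E\ge2N$, then $\rho(N,E)=1/N$. Moreover, for all $N,E\ge1$,*

$$\frac1{\min(N,E)}\le\rho(N,E)\le\frac2{\min(N,E)}.\tag{4}$$

The proof is completed in Section 5.5. It replaces each eavesdropper of Example 1 by a group of $N$ eavesdroppers, and places the point and the line over $\mathbb F_{p^2}$. On blocks of the first kind, each group needs $NR$ symbols of uncertainty, while the expander leaves only two symbols for both groups together.

**Remark 1.** The scheme that achieves $\Delta/N$ never reads an eavesdropper's key. So when $E\ge2N$, the transmitter's knowledge of these keys does not improve the worst-case guarantee.

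### 3.4 Secure Groupcast to Many Qualified Receivers

The other time sharing scheme becomes optimal in the worst case as $N$ grows.

**Theorem 4** [$N\to\infty$]. *Let $p$ be a prime power, and let $s_1,\dots,s_E$ be independent and uniform on $\mathbb F_p$. Give the $k$-th eavesdropper the key $s_{-k}$. For each choice of nonzero $c_2,\dots,c_E\in\mathbb F_p$, let one qualified receiver hold $s_1+c_2s_2+\dots+c_Es_E$, so that $N=(p-1)^{E-1}$. Then, in bits, $\Delta=\log_2p$ and*

$$\frac{\Delta}{E}\le C\le\frac{\Delta+E-1}{E}.\tag{5}$$

*Consequently, $\lim_{N\to\infty}\rho(N,E)=1/E$ for every $E$.*

The proof is in Section 5.6.

**Example 2.** Let $s_1,s_2$ be independent uniform elements of $\mathbb F_{256}$, each known to one eavesdropper. Let $255$ qualified receivers hold the symbols $s_1+cs_2$ with $c\ne0$. Each of them alone could securely receive $8$ bits per block. Their groupcast capacity is between $4$ and $4.5$ bits.

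## 4 Related Work

#### Secure Groupcast and Key Agreement

The closest works are [2] and [3]. The smallest ratio $C/\Delta$ that we know of in the literature on this model is $2/3$, attained with linear keys and $N=E=2$ [3, Lemma 1]. The multicast scheme behind Theorem 1 rests on the key agreement method of Csiszár and Narayan [4]. A transmitter that knows all qualified keys also appears as the omniscient helper in [5].

#### Mixing Graphs and Common Information

Gürpınar and Romashchenko [6] and Caillat-Grenier, Romashchenko and Zyavgarov [7] use expander mixing to prove one-shot bounds on key agreement. Following Muchnik, [7] also obtains impossibility results from an eavesdropper whose candidates have limited independence. Those results assume that the message is short or that the sender does not know the eavesdropper's data.

Our Lemmas 2 and 3 use the same two mechanisms. They apply to arbitrarily many key blocks, and together they remove both assumptions in our setting. The incidence graph is due to Wenger [8], and its spectrum is known [9].

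#### Secret Sharing

The step that removes one qualified receiver at a time in Section 5.5 adapts the lower bound method of Csirmaz [10]; see also [11]. In our instance this method alone gives about $2\Delta/N$. Lemmas 2 and 3 supply the remaining factor of two.

#### Kakeya Sets

Green and Ruzsa [12, Theorem 1.3] derived an entropy inequality from the Kakeya bound of Dvir, Kopparty, Saraf and Sudan [13]. Our Lemma 5 is a conditional variant, proved by their methods. The contribution of Theorem 4 is its use as a capacity converse.

## 5 Proofs

### 5.1 Proof of Theorem 1: Time Sharing

Split the key blocks into $N$ equal parts. On part $q$, send $W$ to Receiver $q$ with a unicast scheme that is secure against every eavesdropper. Any rate below $\Delta$ is available on each part. Given $W$, an eavesdropper's views of the different parts are independent, so its total leakage is at most the sum of $N$ terms that are $o(L)$. Hence $C\ge\Delta/N$.

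Alternatively, split the blocks into $E$ equal parts. Identify the message set with a cyclic group and write $W=W_1+\dots+W_E$ with independent uniform summands. On part $k$, multicast $W_k$ securely against the $k$-th eavesdropper. Even if this eavesdropper is given all other summands, it learns only $o(L)$ about $W$. Hence $C\ge\Delta/E$. ∎

### 5.2 The Keys for Theorems 2 and 3

In Sections 5.2–5.5, logarithms and entropies are to base $p$. Fix $N\ge2$ and an integer $r\ge2$. Set $n=(3N+1)r+2$, and let $p>2N^2r^3$ be a prime power. We construct two instances, each with $2m$ eavesdroppers, over a field $\mathbb F=\mathbb F_{p^d}$.

- **Small instance.** Take $N=2$, $m=1$, $d=1$ and $\omega_1=1$.
- **Large instance.** Take $m=N$ and $d=2$. Choose $\omega_0,\dots,\omega_N\in\mathbb F$ pairwise linearly independent over $\mathbb F_p$.

All keys are functions of a uniform state $\zeta=(u,a,b)\in\mathbb F^n\times\mathbb F_p^m\times\mathbb F_p^m$. Put $\nu(t)=(t,t^2,\dots,t^n)$ and

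$$y=\sum_{i=1}^m\omega_ia_i,\qquad y'=\sum_{i=1}^m\omega_ib_i,\qquad v=u+y\,\nu(y').\tag{6}$$

The triple $(v,a,b)$ is also uniform and determines $\zeta$. The eavesdroppers form two groups, with keys

$$z_{N+k}=(u,b,a_{-k}),\qquad z_{N+m+k}=(v,a,b_{-k}),\qquad k\in[1:m].\tag{7}$$

Each eavesdropper lacks one symbol of the state, namely $a_k$ or $b_k$. We call this its *missing symbol*. Define the cosets

$$y_k=y+\mathbb F_p\omega_k,\qquad y'_k=y'+\mathbb F_p\omega_k.$$

Receiver $N+k$ knows $y_k$, and Receiver $N+m+k$ knows $y'_k$.

Each qualified key $z_q$ will be a function of a label $\kappa_q$. In the small instance, set $\kappa_1=\kappa_2=\zeta$. In the large instance, for $k\in[0:N-1]$, let $\mathcal V_k\subset\mathbb F^n$ be the $\mathbb F_p$-span of $\{\omega_k\nu(t):t\in y'_k\}$, and set

$$\kappa_{k+1}=(a_{1:k},\ b_{1:k},\ y_k,\ y'_k,\ v+\mathcal V_k).\tag{8}$$

The labels have three properties.

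**(P1)** *In the large instance, $\kappa_{k+1}$ is a function of $(u,b,a_{1:k},y_k)$, and also a function of $(v,a,b_{1:k},y'_k)$.*

The second claim is immediate. For the first, changing $y$ within its coset $y_k$ changes $v$ by an $\mathbb F_p$-multiple of $\omega_k\nu(y')$, which lies in $\mathcal V_k$.

**(P2)** *For a fixed value of an eavesdropper's key, distinct missing symbols give distinct values of each label.*

This is clear in the small instance. In (8), a missing symbol with index $i\le k$ is part of the label. One with index $i>k$ changes $y_k$ or $y'_k$, because $\omega_i\notin\mathbb F_p\omega_k$.

**(P3)** *Given $(a,b)$, every value of a label has probability at most $p^{1-n}$.*

This too is clear in the small instance. In the large one, $\tau\mapsto\omega_k\nu(y'+\tau\omega_k)$ is a polynomial in $\tau\in\mathbb F_p$ with $n+1$ vector coefficients, so $\dim\mathcal V_k\le n+1$. Given $(a,b)$, the vector $v$ is uniform on an $\mathbb F_p$-space of dimension $2n$.

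Now set $z_q=h_q(\kappa_q)\in\mathbb F_p$, where the functions $h_q$ come from the next lemma. For an eavesdropper $e$, let $\varphi_e(z_e,\sigma)\in\mathbb F_p^N$ be the value of $z_{1:N}$ when its missing symbol is $\sigma$.

**Lemma 1.** *There are functions $h_1,\dots,h_N$ such that, for every eavesdropper $e$, every $j\in[1:r]$, all distinct $\sigma_1,\dots,\sigma_j\in\mathbb F_p$ and all $c_1,\dots,c_j\in\mathbb F_p^N$,*

$$\Pr\big[\varphi_e(z_e,\sigma_i)=c_i\text{ for all }i\in[1:j]\big]\le2p^{-Nj}.\tag{9}$$

*For these keys, $\Delta\ge1-\log3$.*

*Proof.* Choose all values of all $h_q$ independently and uniformly. The left side of (9) is an average of indicators, one for each value of $z_e$. By (P2), each indicator has mean $p^{-Nj}$.

Two indicators are independent unless they evaluate some $h_q$ at a common label. By (P3), this happens for at most a fraction $Nr^2p^{1-n}$ of the pairs. That fraction therefore bounds the variance of the average. By Chebyshev's inequality, (9) fails with probability at most $Nr^2p^{1-n+2Nr}$.

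There are at most $2Nr\,p^{(N+1)r}$ conditions. The probability that any of them fails is thus at most $2N^2r^3/p<1$.

Next, let $\sigma,\sigma'$ be independent and uniform, and independent of $z_e$. By (9) with $j=2$, the $q$-th entries of $\varphi_e(z_e,\sigma)$ and $\varphi_e(z_e,\sigma')$ agree with probability at most $1/p+2/p$. Entropy is at least minus the logarithm of the collision probability. Jensen's inequality then gives $H(z_q\mid z_e)\ge-\log(3/p)$. ∎

### 5.3 Structure of an Arbitrary Scheme

Suppose that $A$ takes values in an alphabet $\mathcal A_T$ determined by $T$. Define its *deficiency* by

$$\delta(A\mid T)=\mathbb E\log|\mathcal A_T|-H(A\mid T)\ge0.$$

Tuples are given product alphabets, so

$$\begin{aligned}\delta(A,A'\mid T)&=\delta(A\mid T)+\delta(A'\mid T,A),\\ \delta(A\mid T,T')&=\delta(A\mid T)+I(A;T'\mid T).\end{aligned}\tag{10}$$

In particular, adding variables to either argument cannot decrease the deficiency.

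The next lemma separates the two kinds of blocks described in Example 1.

**Lemma 2** [Splitting]. *For every $X$ there is a random set $S\subset[1:L]$, with complement $D$, such that*

$$\begin{aligned}&H\big(y(S)\mid X,S,u(S),b(S)\big)+H\big(y'(S)\mid X,S,v(S),a(S)\big)\\&\qquad\le d\,\mathbb E|S|+L\log(4n),\end{aligned}\tag{11}$$

$$\delta\big(\zeta(D)\mid X,S,\zeta(S)\big)\le(2m+3)L.\tag{12}$$

*Proof.* Call $\pi=(y,v)\in\mathcal P=\mathbb F^{n+1}$ a point and $\lambda=(u,y')$ a line. They are incident if $v=u+y\nu(y')$. Every point and every line has $p^d$ incidences.

*The spectral bound.* Let $M$ be the transition operator that moves from a point to a uniform incident line, and then to a uniform point on that line. This step adds $x(1,t,\dots,t^n)$ to the point, where $x,t\in\mathbb F$ are independent and uniform.

The additive characters of $\mathcal P$ diagonalize $M$. The eigenvalue indexed by $\xi\in\mathbb F^{n+1}$ is $\Pr_t[\sum_{i=0}^n\xi_it^i=0]$. For $\xi\ne0$, it is at most $\theta=np^{-d}$. Hence

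$$0\preceq M\preceq\Pi+\theta\,\mathrm{Id},$$

where $\Pi$ projects onto the constants.

Tensor products preserve this order between positive semidefinite operators. So for every set $S_0$ of blocks and every real function $g$ on $\mathcal P^{S_0}$,

$$\langle g,M^{\otimes S_0}g\rangle\le\sum_{J\subset S_0}\theta^{|J|}\|g_J\|^2.\tag{13}$$

Here inner products use the uniform measure, and $g_J$ is $g$ averaged over the coordinates outside $J$.

*The choice of $S$.* Fix $X=x$. Let $f_J$ be the conditional density of $\pi(J)$ with respect to the uniform measure, with $f_\emptyset=1$. Let $S$ be a set $J\subset[1:L]$ that maximizes $\theta^{|J|}f_J(\pi(J))$, with ties broken by a fixed rule.

*Proof of (11).* Fix a possible value $S_0$ of $S$, and put $k=|S_0|$ and $\gamma=\Pr[S=S_0\mid X=x]$. Let $\Omega\subset\mathcal P^{S_0}$ be the set on which $\theta^kf_{S_0}\ge\theta^{|J|}f_J$ for all $J\subset S_0$. Put $g=1_\Omega\sqrt{f_{S_0}}$.

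On $\Omega$ all these densities are positive, and

$$g\le\theta^{(k-|J|)/2}f_{S_0}/\sqrt{f_J}.$$

Averaging over the coordinates outside $J$ gives $g_J\le\theta^{(k-|J|)/2}\sqrt{f_J}$. Each term of (13) is therefore at most $\theta^k$, and

$$\langle g,M^{\otimes S_0}g\rangle\le(2\theta)^k.\tag{14}$$

Now condition also on $S=S_0$, and write $P=\pi(S_0)$ and $\Lambda=\lambda(S_0)$. Then $P\in\Omega$. Let $\tilde P$ be a conditionally independent copy of $P$ given $\Lambda$. The triple $(P,\Lambda,\tilde P)$ lies in the set of point–line–point paths, which has size $|\mathcal P|^kp^{2dk}$.

Apply Gibbs' inequality, in the form $H(A)+\mathbb E\log F(A)\le\log\sum_\alpha F(\alpha)$, to this triple with $F=g(P)g(\tilde P)$. By (14),

$$\begin{aligned}&H(P)+H(\Lambda\mid P)+H(P\mid\Lambda)+\mathbb E\log f_{S_0}(P)\\&\qquad\le k\log|\mathcal P|+2dk+k\log(2\theta).\end{aligned}$$

The density $f_{S_0}$ is at least $\gamma$ times the density of $P$ conditioned on $S=S_0$. Thus $\mathbb E\log f_{S_0}(P)\ge k\log|\mathcal P|-H(P)+\log\gamma$, and

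$$H(\Lambda\mid P)+H(P\mid\Lambda)\le k\big(d+\log(2n)\big)-\log\gamma.$$

Average over $(x,S_0)$ and use $H(S\mid X)\le L\log2$. This gives (11), because $(u,b)$ determines $\lambda$, $(v,a)$ determines $\pi$, and $y,y'$ are components of $\pi,\lambda$ respectively.

*Proof of (12).* Comparing $S$ with $J=[1:L]$ gives

$$\log f_{[1:L]}(\pi([1:L]))-\log f_S(\pi(S))\le|D|\log(1/\theta)\le dL.$$

The first logarithm has expectation $L\log|\mathcal P|-H(\pi([1:L])\mid X)$. By Gibbs' inequality, the second has expectation at most $\mathbb E|S|\log|\mathcal P|-H(\pi(S)\mid X,S)$. The chain rule and $H(S)\le L\log2$ now yield

$$\delta\big(\pi(D)\mid X,S,\pi(S)\big)\le dL+L\log2\le3L.$$

The same bound holds with $v(D)$ in place of $\pi(D)$. Conditioning also on $(a(S),b(S))$ adds at most $2m\,\mathbb E|S|$. Appending $(a(D),b(D))$ to the first argument adds at most $2m\,\mathbb E|D|$. This proves (12). ∎

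By (12), the deficiency per block on $D$ is bounded independently of $r$. This makes the $r$-wise property (9) useful there. The next lemma finds a subset $G$ on which an eavesdropper's candidates behave like a random list. Outside $G$, it can be given the qualified keys at little cost to security.

**Lemma 3** [Sampling]. *Fix an eavesdropper $e$. Let $T$ be a finite-valued variable that determines a set $J\subset[1:L]$, and put $\ell=I(W;T,z_e(J))$. On an extension of the probability space there is a random set $G\subset J$ such that*

$$I\big(W;T,G,z_{1:N}(J\setminus G)\big)\le\ell+L\log r,\tag{15}$$

$$\begin{aligned}&\delta\big(z_{1:N}(G)\mid T,G,z_{1:N}(J\setminus G)\big)+I\big(W;T,z_{1:N}(J)\big)\\&\qquad\le\mathbb E|G|+\ell+\tfrac1r\,\delta\big(z_e(J)\mid T\big)+L\log(2r).\end{aligned}\tag{16}$$

*Proof.* Write $U=z_e(J)$, let $\sigma$ be the vector of missing symbols on $J$, and put $h=H(\sigma\mid T,U)$. Given $(T,U)$, draw independent samples $\sigma^1,\dots,\sigma^r$ from the conditional law of $\sigma$. Let $A^j$ be the qualified keys on $J$ determined by $(U,\sigma^j)$.

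For $l\in J$, let $\Gamma^j(l)$ be the least $i$ with $\sigma^i(l)=\sigma^j(l)$. Then $G^j=\{l:\Gamma^j(l)=j\}$ is the set of blocks where sample $j$ takes a new value. Put

$$\Gamma=(\Gamma^j)_{j\le r},\qquad A=(A^j(G^j))_{j\le r},\qquad w=\sum_{j=1}^r\mathbb E|G^j|.$$

We bound $H(U,\sigma^1,\dots,\sigma^r\mid T)=H(U\mid T)+rh$ by revealing four items in turn.

1. The pattern $\Gamma$ costs at most $rL\log r$.
2. The values $A$ then cost $Nw-\delta(A\mid T,\Gamma)$.
3. The samples then cost at most $w$, since only their new values are needed.
4. Finally, $U$ costs at most $\mathbb E|J|\log|\mathcal Z_e|+L\log2-Nw$, where $\mathcal Z_e$ is the alphabet of $z_e$. Indeed, (9) bounds the fraction of $\mathcal Z_e$ that is consistent with the samples and with $A$ in each block.

Adding these costs gives

$$rh+\delta(A\mid T,\Gamma)\le w+\delta(U\mid T)+rL\log(2r).\tag{17}$$

The pattern $\Gamma$ and the values $(A^i(G^i))_{i<j}$ determine $G^j$ and $A^j(J\setminus G^j)$. So (10) gives

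$$\delta(A\mid T,\Gamma)\ge\sum_{j=1}^r\delta\big(A^j(G^j)\mid T,G^j,A^j(J\setminus G^j)\big).$$

By (17), some index $j$ therefore satisfies

$$h+\delta\big(A^j(G^j)\mid T,G^j,A^j(J\setminus G^j)\big)\le\mathbb E|G^j|+\tfrac1r\delta(U\mid T)+L\log(2r).\tag{18}$$

For this $j$, take $\sigma^j$ to be the true $\sigma$, and draw the other samples independently of all existing variables given $(T,U)$. This preserves the joint law used above. Set $G=G^j$. Since

$$I(W;T,z_{1:N}(J))\le I(W;T,U,\sigma)\le\ell+h,$$

inequality (18) gives (16).

Finally, $(T,G,z_{1:N}(J\setminus G))$ is a function of $(T,U,\sigma^1,\dots,\sigma^{j-1},\Gamma^j)$. The earlier samples carry no information about $W$ given $(T,U)$, and $H(\Gamma^j\mid T)\le L\log r$. This gives (15). ∎

**Applying the lemmas.** Fix a sequence of schemes that achieves rate $R$, and put

$$\epsilon=1/r+\log(4nr).$$

We write $A\lesssim B$ if $A\le B+c\epsilon L+o(L)$ for a constant $c$ that depends only on $N$. Since logarithms are to base $p$, we can make $\epsilon$ arbitrarily small by choosing first $r$ and then $p$ large. Every random subset of $[1:L]$ has entropy at most $L\log2\lesssim0$.

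Take $S$ and $D$ from Lemma 2, and set $D_{m+1}=D$. For $k=m,m-1,\dots,1$, apply Lemma 3 to Receiver $N+k$ with

$$T=\big(X,S,G_{k+1},\dots,G_m,z_{N+k}(S)\big),\qquad J=D_{k+1}.$$

Call the resulting set $G_k$, and put $D_k=D_{k+1}\setminus G_k$.

In each application, $\ell\lesssim0$ by (2) and the entropy bound on the sets. Also, $\delta(z_{N+k}(J)\mid T)\le(3m+3)L$ by (10) and (12), so this term is $\lesssim0$ after division by $r$.

**From here through Section 5.5, all entropies, mutual informations and deficiencies are conditioned on $(X,S,G_1,\dots,G_m)$, which we omit from the notation.** Conditioning on additional sets changes a term by at most their entropy. Define

$$V_k=\big(u(S),b(S),a_{1:k-1}(S)\big),\qquad Y=y(S),\qquad Y_k=y_k(S),$$

$$\delta_k=\delta\big(z_{1:N}(G_k)\mid V_k,z_{1:N}(D_k)\big),\qquad \eta_k=I\big(W;V_k,Y_k,z_{1:N}(D_{k+1})\big).$$

Since $z_{N+k}(S)$ determines $(V_k,Y_k)$, inequalities (15) and (16) give, for $k\in[1:m]$,

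$$I\big(W;V_k,z_{1:N}(D_k)\big)\lesssim0,\tag{19}$$

$$\delta_k+\eta_k\lesssim\mathbb E|G_k|.\tag{20}$$

We track the first $j$ qualified receivers through

$$\Phi_{j,k}(J)=\sum_{q=1}^jI\big(W;z_q(S\cup J)\big)+H\big(Y\mid W,V_k,z_{1:j}(J)\big).$$

By (1) and (2), $RL\lesssim I(W;Z_q)$ for every qualified $q$. Hence

$$NRL\lesssim\Phi_{N,m}(D_{m+1}).\tag{21}$$

**Lemma 4** [Discarding Blocks]. *Let $k\in[1:m]$, and suppose that $(V_k,Y)$ determines $z_{1:j}(S)$. Then*

$$\Phi_{j,k}(D_{k+1})\lesssim\Phi_{j,k}(D_k)+\delta_k+\begin{cases}\eta_m,&k=m,\\0,&k<m.\end{cases}\tag{22}$$

*If $k=1$, then also*

$$\Phi_{j,1}(D_1)\lesssim j\,H(Y\mid V_1).\tag{23}$$

*Proof.* Put $T=(W,V_k,z_{1:j}(D_k))$ and $A=z_{1:j}(G_k)$. For $q\le j$, the pair $(T,Y)$ determines $(W,z_q(S\cup D_k))$. By (10),

$$I\big(W;z_q(G_k)\mid z_q(S\cup D_k)\big)\le\delta\big(z_q(G_k)\mid T,Y,z_{1:q-1}(G_k)\big).$$

Summed over $q\le j$, the right side equals $\delta(A\mid T,Y)=\delta(A\mid T)+I(A;Y\mid T)$. This bounds the decrease of the sum in $\Phi_{j,k}$ when $D_{k+1}$ is replaced by $D_k$. The entropy term in $\Phi_{j,k}$ increases by exactly $I(A;Y\mid T)$. Thus

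$$\Phi_{j,k}(D_{k+1})-\Phi_{j,k}(D_k)\le\delta(A\mid T)\le\delta_k+I\big(W;V_k,z_{1:N}(D_{k+1})\big),$$

where the second step uses (10) to remove $W$ from the conditioning. The last term is at most $\eta_k$. If $k<m$, it is $\lesssim0$ by (19) at index $k+1$. This proves (22).

For (23), put $T'=(V_1,z_{1:j}(D_1))$. By (19), each $q\le j$ satisfies

$$I\big(W;z_q(S\cup D_1)\big)\le I(W;Y,T')\lesssim I(W;Y\mid T').$$

Hence $\Phi_{j,1}(D_1)\lesssim j\,I(W;Y\mid T')+H(Y\mid W,T')\le j\,H(Y\mid V_1)$. ∎

### 5.4 Proof of Theorem 2: The Case $\min(N,E)=2$

Use the small instance. Here $(V_1,Y)$ determines $\zeta(S)$, so Lemma 4 applies with $j=2$ and $k=1$. Combining (20)–(23) gives

$$2RL\lesssim2H\big(y(S)\mid u(S),b(S)\big)+\mathbb E|D|.$$

Dropping $G_1$ from the conditioning only increases the right side. The entropy then becomes the first term of (11).

The same argument applies to the other eavesdropper, with the same $S$ and with $(u,b,a,y)$ replaced by $(v,a,b,y')$. It gives the corresponding bound with the second term of (11). Adding the two bounds and using (11) with $d=1$, we obtain

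$$4RL\lesssim2\,\mathbb E|S|+2\,\mathbb E|D|=2L.$$

Thus $C\le1/2+O(\epsilon)$, while $\Delta\ge1-\epsilon$ by Lemma 1. Letting $\epsilon\to0$ gives $\rho(2,2)\le1/2$. Monotonicity of $\rho$ and Theorem 1 complete the proof. ∎

### 5.5 Proof of Theorem 3: The Case $E\ge2N$

The claims are known if $N=1$ or $E=1$. Let $N\ge2$ and use the large instance. By (P1), $(V_k,Y)$ determines $z_{1:k}(S)$, so Lemma 4 applies with $j=k$. Write $\Phi_k=\Phi_{k,k}$.

We first show that removing one qualified receiver costs at most $\eta_k$:

$$\Phi_{k+1}(D_{k+1})\lesssim\Phi_k(D_{k+1})+\eta_k,\qquad k\in[1:N-1].\tag{24}$$

Put $T_0=(V_k,z_{1:k}(D_{k+1}))$ and $T_1=(V_{k+1},z_{1:k+1}(D_{k+1}))$. Since $T_1$ determines $T_0$ and $Y$ determines $Y_k$,

$$\begin{aligned}H(Y\mid W,T_0)-H(Y\mid W,T_1)&\ge I(Y_k;T_1\mid W,T_0)\\&=I(Y_k;T_1,W\mid T_0)-I(Y_k;W\mid T_0)\\&\ge I(Y_k;W\mid T_1)-\eta_k\\&=I(W;Y_k,T_1)-I(W;T_1)-\eta_k.\end{aligned}$$

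By (19), $I(W;T_1)\lesssim0$. By (P1), the pair $(Y_k,T_1)$ determines $z_{k+1}(S\cup D_{k+1})$. So $I(W;Y_k,T_1)$ is at least the extra summand in $\Phi_{k+1}(D_{k+1})$, and (24) follows.

Now start from (21) and apply (22) with $k=N$. Then apply (24) and (22) for $k=N-1,\dots,1$. This gives

$$NRL\lesssim\Phi_1(D_1)+\sum_{k=1}^N(\delta_k+\eta_k).$$

The sets $G_k$ are disjoint subsets of $D$. Hence (20) and (23) yield

$$NRL\lesssim H\big(y(S)\mid u(S),b(S)\big)+\mathbb E|D|.\tag{25}$$

After the sets $G_k$ are dropped from the conditioning, this entropy is the first term of (11).

The derivation of (25) uses the keys only through (7), (P1), (9) and (12). All of these are symmetric between the two groups of eavesdroppers. With the same $S$, the second group therefore gives (25) with the second term of (11). Adding the two bounds and using (11) with $d=2$, we obtain

$$2NRL\lesssim2\,\mathbb E|S|+2\,\mathbb E|D|=2L.$$

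Thus $C\le1/N+O(\epsilon)$ and $\Delta\ge1-\epsilon$, so $\rho(N,2N)\le1/N$. Monotonicity and Theorem 1 give $\rho(N,E)=1/N$ for all $E\ge2N$.

For (4), delete the second group of eavesdroppers. Inequality (25) still holds, since it uses security only against the first group. Its right side is at most $2\,\mathbb E|S|+\mathbb E|D|\le2L$. Hence $\rho(N,N)\le2/N$ for every $N$, and (4) follows from monotonicity and Theorem 1. ∎

### 5.6 Proof of Theorem 4: Many Qualified Receivers

In this section, entropies are in bits.

**Lemma 5.** *For random vectors $A,B\in\mathbb F_p^L$ and any finite-valued $T$,*

$$H(B\mid T)\le\max_{c\in\mathbb F_p\setminus\{0\}}H(B+cA\mid T)+L.\tag{26}$$

*Proof.* We begin with a statement about sets. Suppose that $\mathcal K\subset\mathbb F_p^d$ has the following property: for every $b\in\mathbb F_p^d$, there is an $a$ with $b+ca\in\mathcal K$ for all $c\ne0$. We claim that

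$$|\mathcal K|\ge(p/2)^d.\tag{27}$$

We use [13, Lemma 8]: *the multiplicities of the zeros in $\mathbb F_p^d$ of a nonzero polynomial of degree at most $t$ add up to at most $tp^{d-1}$.*

Let $\mu$ be a positive even integer and put $t=\mu p/2-1$. Suppose that

$$|\mathcal K|\binom{\mu+d-1}{d}<\binom{t+d}{d}.$$

By counting coefficients and linear constraints, there is a nonzero polynomial $F$ of degree at most $t$ that vanishes to order at least $\mu$ on $\mathcal K$.

Take a Hasse derivative of $F$ of order $i<\mu/2$, and restrict it to $c\mapsto b+ca$. The restriction has degree at most $t-i$, and it vanishes to order at least $\mu-i$ at $p-1$ points. Since $(\mu-i)(p-1)>t-i$, it is identically zero. In particular, it vanishes at $c=0$.

So $F$ vanishes to order at least $\mu/2$ at every $b$. This contradicts the quoted lemma, because $(\mu/2)p^d>tp^{d-1}$. Therefore $|\mathcal K|\ge\binom{t+d}{d}\big/\binom{\mu+d-1}{d}$, and letting $\mu\to\infty$ gives (27).

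To deduce (26), we may assume by continuity that the law of $(A,B,T)$ is rational. Let $k$ be a large multiple of its denominators. Fix a sequence $\mathbf t$ of length $k$ whose type is the law of $T$, and put $d=kL$.

Let $\mathcal B\subset\mathbb F_p^d$ consist of the sequences whose joint type with $\mathbf t$ is the law of $(B,T)$. Define $\mathcal K_c$ in the same way from $(B+cA,T)$. Then

$$|\mathcal B|=2^{kH(B\mid T)+o(k)},\qquad|\mathcal K_c|=2^{kH(B+cA\mid T)+o(k)}.$$

For each $\mathbf b\in\mathcal B$, there is an $\mathbf a$ such that the type of $(\mathbf a,\mathbf b,\mathbf t)$ is the law of $(A,B,T)$. Then $\mathbf b+c\mathbf a\in\mathcal K_c$ for every $c$.

A point is missed by $s$ independent uniform translates of $\mathcal B$ with probability at most $\exp(-s|\mathcal B|/p^d)$. Hence some $s=\lceil(1+d\ln p)p^d/|\mathcal B|\rceil$ translates cover $\mathbb F_p^d$. The same translates of $\bigcup_{c\ne0}\mathcal K_c$ form a set to which (27) applies. Thus

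$$(p/2)^d\le s\,p\max_{c\ne0}|\mathcal K_c|.$$

Taking logarithms, dividing by $k$ and letting $k\to\infty$ gives (26). ∎

Now consider a scheme of rate $R$ for the keys of Theorem 4, and write $S_k=s_k([1:L])$. Put $Y_1=S_1$. For $k=2,\dots,E$, use Lemma 5 to choose $c_k\ne0$ such that $Y_k=Y_{k-1}+c_kS_k$ satisfies

$$H(Y_k\mid X,W,S_{k+1:E})\ge H(Y_{k-1}\mid X,W,S_{k+1:E})-L.\tag{28}$$

The pair $(Y_k,S_{k+1:E})$ determines a qualified key, while $S_{k+1:E}$ is known to the $k$-th eavesdropper. By (1) and (2),

$$I(W;Y_k\mid X,S_{k+1:E})\ge RL-o(L).\tag{29}$$

Let $H_k=H(Y_k\mid X,S_{k+1:E})$. Then $H_1\ge RL-o(L)$. For $k\ge2$, inequalities (28) and (29) give

$$\begin{aligned}H_k&\ge H(Y_{k-1}\mid X,W,S_{k+1:E})+(R-1)L-o(L)\\&\ge H(Y_{k-1}\mid X,S_{k+1:E})+(R-1)L-o(L)\\&\ge H_{k-1}+(R-1)L-o(L).\end{aligned}$$

The second step uses security against the $k$-th eavesdropper, who knows both $Y_{k-1}$ and $S_{k+1:E}$.

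Since $H_E\le L\log_2p$, we obtain $ER-(E-1)\le\log_2p$. Every qualified key is uniform given every eavesdropper's key, so $\Delta=\log_2p$. Together with Theorem 1, this proves (5). Letting $p\to\infty$ and using monotonicity of $\rho$ gives the limit. ∎

## 6 Conclusion

For arbitrary discrete memoryless keys, the conditional entropy bound can exceed the secure groupcast capacity by a factor proportional to $\min(N,E)$. The fraction $1/\min(N,E)$ obtained by time sharing is the best possible guarantee when $\min(N,E)=2$, when $E\ge2N$, and in the limit of many qualified receivers. In these cases, the unicast and multicast schemes of [2] already give the best rate that can be promised from $N$, $E$ and $\Delta$ alone.

We have not determined the exact value of $\rho(N,E)$ when $\min(N,E)\ge3$ and $E<2N$. The first such case is $N=E=3$, where Theorems 1 and 2 give $1/3\le\rho(3,3)\le1/2$.
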